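# The Exact Minimax Cost of High-density Misbehaving Agents in Leader-follower Tracking with Gaussian Local Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

Secondary control of a microgrid relays a reference through a network in which a unit may have more misbehaving neighbors than normal ones. The attention-based protocol of Li and Wang assumes that false states stay far from a static reference. We allow arbitrary false messages and any bounded time-varying reference. We assume instead that each follower privately measures the reference in independent Gaussian noise, however strong. For every synchronous directed network of known topology, we determine exactly the minimax total squared tracking error against attacks that leave one normal path from a leader. The value is finite and obeys a nested log-sum-exp recursion. Nested softmax weights approach it when communication is unrestricted. On the complete layered network of depth $h$, with $D$ agents per layer, one of them normal, and noise variance $1/\lambda$, it equals $2\lambda^{-1}(\ln D)(1+\frac12+\dots+\frac1h)$. On the same network, for a sufficiently weak binary reference and $K\ge 36\log_2^2h$ bits per link and period, the optimum has order $\lambda^{-1}(\ln D)\,[\ln h+h/(1+\log_DK)]$.

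## 1. Introduction

In an islanded microgrid (MG), the distributed energy sources (DESs) restore the frequency and share the load by following a common set point. Only a few DESs hear this reference directly, so secondary control is a leader-follower tracking problem. A cascading failure can surround a healthy DES with faulty ones. Li and Wang [1] call these high-density misbehaving agents (HDMA). Their work raises a basic question: when voting is useless, how well can a follower far from the leaders track the reference?

Three classes of techniques bear on it.

1) Trimming rules [2, 3] tolerate arbitrary messages, but they need the normal neighbors to be a majority.

2) Confidence rules score a neighbor by its past states [1, 4]. The protocol DACC of [1] applies a softmax to filtered disagreements. Its analysis assumes a static reference, normal errors initially below $c_n$, and filtered false errors above $c_m$. For large gain, its design inequality requires $c_m>(1+\sqrt h)c_n$ at depth $h$. Attacks that stay close to the reference are not covered.

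3) Side information can defeat a misbehaving majority. Yemini et al. [5] use stochastic observations of the trustworthiness of each link. Closest to our model, Li, Abbas and Koutsoukos [6] weight neighbors by their accumulated loss on an agent's own data. They prove resilient convergence for fixed convex learning tasks, with expected regret no worse than without cooperation.

Minimax error exponents under authenticated Byzantine communication are studied in [7], and depth laws without adversaries in [8]. We know of no earlier result giving the optimal tracking error of a multi-hop network with a misbehaving majority.

We determine this error when each follower has a private Gaussian measurement of a bounded reference. The measurement is an assumption not made in [1]. It cannot replace communication, since the reference may change arbitrarily at every step. The contributions are as follows.

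1. For every known digraph, we find the exact minimax error over all attacks that leave one normal path (Theorems 1 and 2). No separation of false states is assumed. The lower bound holds for all protocols. A nested attention protocol approaches it as the communication per period grows, and its tracking error tends to zero almost surely.

2. For the layered $f$-local model of [1], with at least $g$ normal parents per follower, we show that the error grows at most logarithmically with depth when communication is unrestricted. On complete layered networks this order is necessary for every fixed $f\ge g$, and the constant is exact for $g=1$ (Corollary 2).

3. For complete layered networks with $g=1$ and a weak binary reference, we find the tradeoff between error, depth and bandwidth up to absolute constants, once $K\ge36\log_2^2h$ (Theorem 3). At fixed degree, logarithmic error needs $\exp(\Omega(h/\ln h))$ bits per link. A softmax rule that sends a single state is within a factor $O(\ln h)$ of every protocol of polynomial bandwidth.

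Several tools are borrowed. The one-hop case is essentially the theory of exponential weights [9, 10], together with the link between information and squared error [11, 12]. Nested softmax weights appear in online learning [13], and Gaussian sample splitting in [14]. Unfolding a network follows [15], and one step of Theorem 3 is the random access coding argument [16]. The new ingredients are the pooling of measurements along routes and the two attacks that give matching lower bounds.

Section 2 formulates the problem and Section 3 designs the protocols. Section 4 proves the main results, Section 5 gives examples, and Section 6 concludes.

## 2. Preliminaries and Problem Formulation

### 2.1. Notation

We write $|\cdot|$ for the Euclidean norm, $[D]=\{1,\dots,D\}$ and $H_n=\sum_{s=1}^n1/s$. Entropy $\mathrm{Ent}$ and mutual information $I$ are in nats. We use Pinsker's inequality $2\,\mathrm{TV}^2\le\mathrm{KL}$, Fano's inequality, and the Donsker–Varadhan inequality $\mathbb E_\mu F\le \mathrm{KL}(\mu\Vert\nu)+\ln\mathbb E_\nu e^F$.

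### 2.2. Graph theory

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a finite digraph with leaders $\mathcal L$ and followers $\mathcal F$. An edge $(j,i)$ means that $i$ hears $j$. Leaders have no in-neighbors, and every follower is reachable from a leader.

**Definition 1 (route tree).** A *route* of follower $i$ is a sequence $(i_1,\dots,i_{s+1})$ of distinct agents with $i_1=i$ and $i_{s+1}\in\mathcal L$, such that for $t<u$,
$$(i_u,i_t)\in\mathcal E\iff u=t+1.$$
The *route tree* $\mathcal T_i$ consists of the nonempty prefixes of routes. Its root is $o=(i)$ and its leaves are the routes. We write $u\preceq v$ if $u$ is a prefix of $v$, and $\mathrm{ch}(v)$ for the children of $v$.

Thus a route is a path from a leader without shortcuts, listed backwards. Links pointing back toward the leader are unrestricted.

**Definition 2 (layered networks).** Let $g\ge1$, $f\ge0$ and $D=g+f$. A network is *layered* if its agents form layers $\mathcal V^{(0)}=\mathcal L,\mathcal V^{(1)},\dots,\mathcal V^{(h)}$ and each follower has $D$ designated in-neighbors, its *parents*, in the preceding layer. The *complete layered network* $\mathcal K_{D,h}$ has $D$ agents in each of the layers $0,\dots,h-1$ and one follower in layer $h$. Its edges are all those from a layer to the next.

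The layered condition is the topological assumption of [1].

### 2.3. Modelling of MG system

DES $j$ has the droop law $\omega_j=x_j-m_jP_j$, with frequency $\omega_j$, active power $P_j$ and set point $x_j$. As in [1], we study the cyber layer, whose task is to make every $x_j$ follow a reference $\theta$ supplied by tertiary control.

In period $k=0,1,\dots$, the reference $\theta(k)$ lies in a known compact convex set $\Theta\subset\mathbb R^m$ of diameter $\Delta>0$. Normal leaders know $\theta(k)$.

**Assumption 1.** Each normal follower $j$ privately observes
$$y_j(k)=\theta(k)+\xi_j(k),\qquad \xi_j(k)\sim\mathcal N(0,\lambda_j^{-1}I_m),$$
with known precision $\lambda_j>0$. The noises of period $k$ are independent of each other, of $\theta(k)$ and of the past.

A *protocol* uses a fixed finite number of synchronous message rounds in each period. Each follower then outputs $x_j(k)\in\Theta$. Agents know $\mathcal G$ and may use unlimited memory and independent private randomness. Message size is unrestricted except in Section 4.4.

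### 2.4. Modeling of misbehaving agents

**Assumption 2.** An *attack* fixes an unknown set $\mathcal V_M$ of misbehaving leaders and followers in advance. The attacker chooses $\theta(k)$ at the start of each period and chooses every message sent by $\mathcal V_M$. It knows the protocol, every message sent so far on any link, and all measurements of earlier periods. It learns current measurements and private randomness only through messages.

Letting the attacker choose $\theta$ expresses a worst case over references. Misbehaving agents may collude, send different values to different neighbors, or act normally for any length of time.

An attack is *admissible for $i$* if some path from a leader to $i$ consists of normal agents. A shortest such path is a route. An attack is *$f$-local* if each normal follower has at most $f$ misbehaving in-neighbors.

### 2.5. Problem formulation

The *error energy* of a sequence $z$ is
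$$J[z]=\sum_{k\ge0}\mathbb E|z(k)-\theta(k)|^2 .$$
If $J[x_i]<\infty$, then $x_i(k)-\theta(k)\to0$ almost surely. The expected number of periods with error above $\epsilon$ is then at most $J[x_i]/\epsilon^2$.

*Problem.* Under Assumptions 1 and 2, determine
$$J_i^*=\inf_{\text{protocols}}\ \sup_{\text{attacks admissible for }i}J[x_i],$$
and design protocols that approach it.

## 3. Resilient Protocol Design

### 3.1. Weight design

For an internal vertex $v$ of $\mathcal T_i$, let $\lambda_v$ be the precision of its last agent, and put
$$\Lambda_v=\sum_{u\preceq v}\lambda_u .$$

Each period has two stages. First, the leaders' values are relayed along all simple paths, each path having its own message slot. Then the measurements are relayed in the same way. Missing or malformed entries are replaced by defaults, and relayed references are projected onto $\Theta$.

Follower $i$ thereby obtains a value $x_\ell(k)\in\Theta$ for each leaf $\ell$. For each internal vertex $v$, it obtains a report $\hat y_v(k)$ of the measurement of the last agent of $v$, with $\hat y_o=y_i$. It forms the pooled measurement
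$$w_v(k)=\Lambda_v^{-1}\sum_{u\preceq v}\lambda_u\hat y_u(k).$$
Working from the leaves to the root, it computes
$$
\begin{aligned}
r_{vc}(k)&=\sum_{t<k}|x_c(t)-w_v(t)|^2,\\
a_{vc}(k)&=\frac{p_{vc}\,e^{-\sigma_vr_{vc}(k)}}{\sum_{c'\in \mathrm{ch}(v)}p_{vc'}\,e^{-\sigma_vr_{vc'}(k)}},\\
x_v(k)&=\sum_{c\in\mathrm{ch}(v)}a_{vc}(k)\,x_c(k),
\end{aligned}\tag{1}
$$
and outputs $x_i(k)=x_o(k)$. We call (1) the *attention unit* at $v$. Unlike DACC, it scores a candidate against measurements instead of the follower's state, and it does not discount the past.

### 3.2. Parameter design

Define $\Phi$ on $\mathcal T_i$ by $\Phi(\ell)=0$ at the leaves and
$$\Phi(v)=\frac{2}{\Lambda_v}\ln\sum_{c\in\mathrm{ch}(v)}\exp\Big(\frac{\Lambda_v\Phi(c)}2\Big).\tag{2}$$
Put $\Phi_i=\Phi(o)$.

A measurement can be split into $R$ independent ones [14]. Agent $j$ draws independent $\eta_1,\dots,\eta_R\sim\mathcal N(0,R\lambda_j^{-1}I_m)$, with average $\bar\eta$, and sets
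$$y_j^{(r)}=y_j+\eta_r-\bar\eta .\tag{3}$$
The errors $y_j^{(r)}-\theta$ are jointly Gaussian. Each has covariance $R\lambda_j^{-1}I_m$, and their cross-covariances vanish. Hence they are independent.

**Algorithm 1 (nested attention).** *Input:* $\mathcal G$, the precisions, $\Theta$, and an integer $R\ge1$.

1. Compute $\Phi$ by (2), and set
$$p_{vc}=e^{\Lambda_v(\Phi(c)-\Phi(v))/2},\qquad \sigma_v=\frac1{2(R/\Lambda_v+\Delta^2)}.$$
2. Divide each period into $R$ sub-periods. Treat each as a period of Section 3.1, using $y_j^{(r)}$ in sub-period $r$.
3. Output the average of the $R$ values of $x_o$.

By (2), $\sum_cp_{vc}=1$. Let $p(v)$ be the product of these probabilities along the branch from $o$ to $v$. Write $\ell_v$ for the child of $v$ on the route $\ell$. By telescoping, every route satisfies
$$\sum_{v\prec\ell}\frac2{\Lambda_v}\ln\frac1{p_{v\ell_v}}=\Phi_i.\tag{4}$$

### 3.3. A windowed protocol for layered networks

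Route trees can be exponentially large. On a layered network with common precision $\lambda$, an integer *window* $b\ge1$ limits the message size.

A leader sends a single leaf carrying $\theta(k)$. A follower $j$ in layer $n$ joins the trees received from its parents under a new root, which carries its own measurement. The result is a $D$-ary tree with $\min\{n,b\}$ internal levels. At level $s$, where the root has level 1, it runs (1) with $\Lambda_v=s\lambda$, $p_{vc}=1/D$ and $\sigma_v$ as in Algorithm 1.

If $n<b$, it forwards the whole tree. If $n\ge b$, it first replaces each vertex $v$ of level $b$ by a leaf carrying $x_v(k)$. Leaf values travel in the first stage and measurements in the second. This is possible because (1) uses only past measurements. Sub-periods are used as in Algorithm 1.

A message contains at most $D^{b-1}$ values and fewer than $D^{b-1}$ measurements. For $b=R=1$, each follower sends only its state, which is a softmax average of its parents' states.

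## 4. Main Results

Assumptions 1 and 2 hold throughout. The three lemmas are proved in the Appendix.

### 4.1. Necessary condition

**Theorem 1.** For every digraph, every follower $i$ and every protocol, the supremum of $J[x_i]$ over attacks admissible for $i$ is at least $\Phi_i$.

Fix a protocol. The *unfolded network* has, for each $v\in\mathcal T_i$, a copy of the last agent of $v$ with an independent random seed. A leaf $\ell$ is given a reference stream $z_\ell(k)$, and an internal vertex $v$ is given a measurement stream $y_v(k)$. On its link from agent $j$, the copy $v$ receives:

- the message of the child $(v,j)$, if that child exists;
- the message of its ancestor ending in $j$, if $j$ occurs in $v$;
- a fixed default message otherwise.

In period $k$, the output of the root is a function of the seeds and of the streams up to period $k$.

**Lemma 1.** Let $P$ be a route. Suppose that $\theta=z_P$ and that the followers on $P$ measure the streams $y_v$, $v\prec P$. Suppose that the attacker can generate the current entries of all other streams at the start of each period. Then there is an attack whose normal agents are exactly those on $P$, and under which $x_i$ is the output of the root of the unfolded network.

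**Lemma 2.** Let $X,C,S$ be jointly distributed, with $|X|\le\alpha$, $|S|\le\beta$ and $C$ finitely valued. Let $Y=S+N$, where $N$ is an independent standard Gaussian vector. Then

(a) $I(S;Y)\le\frac12\mathbb E|S-\mathbb ES|^2\le\beta^2/2$;

(b) $\mathbb E|X-\mathbb E[X|Y]|^2\ge\mathbb E|X-\mathbb EX|^2-\alpha^2\beta^2$;

(c) $I(C;Y)\le\frac12\mathbb E|\mathbb E[S|C]-\mathbb ES|^2+\beta^4/2$.

*Proof of Theorem 1.* Choose coordinates so that $\Theta$ contains a segment $[-B,B]$ of the first axis for all small $B>0$. We use references $\pm B$ on this axis. The other measurement coordinates are pure noise and are counted among the seeds, so the problem becomes scalar. Constants in $O(\cdot)$ depend only on the tree and the precisions.

**Step 1: the attack.** Draw a route $P$ with law $p$. Let the $z_\ell(k)$ be uniform on $\{-B,B\}$, independent of each other and of $P$. Put $\theta(k)=z_P(k)$.

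Let $\mathcal H_k$ consist of the seeds, the leaf streams through period $k$, and the measurement streams through period $k-1$. Define recursively
$$m_v(k)=\mathbb E[\theta(k)\mid\mathcal H_k,\ v\preceq P]$$
and, for internal $v$,
$$y_v(k)=\lambda_v^{-1/2}N_v(k)+\begin{cases}\theta(k),&v\preceq P,\\ m_v(k),&\text{otherwise},\end{cases}\tag{5}$$
with fresh standard Gaussians $N_v(k)$. Gaussian densities are positive, so every route keeps positive posterior probability and $m_v(k)$ is well defined.

The seeds are independent of $P$ and of the streams. Thus $m_v(k)$ depends only on leaf streams and past measurements, which the attacker knows. By Lemma 1, this defines an admissible attack for each value of $P$. In all of them, $x_i(k)$ is the same function of $\mathcal H_k$ and
$$Y(k)=\big(\sqrt{\lambda_u}\,y_u(k)\big)_u=S(k)+N(k).$$
Here $|S(k)|^2\le B^2\sum_u\lambda_u=O(B^2)$. Lemma 2(b), applied conditionally on $\mathcal H_k$, gives
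$$\mathbb E|x_i(k)-\theta(k)|^2\ge\mathbb E(\theta(k)-m_o(k))^2-O(B^4).\tag{6}$$

**Step 2: the information leaked at a vertex.** Let $c\in\mathrm{ch}(v)$, and omit the argument $k$. For every internal $u$,
$$\mathbb E[S_u\mid\mathcal H_k,\ c\preceq P]=\begin{cases}\sqrt{\lambda_u}\,m_c,&u\preceq v,\\ \sqrt{\lambda_u}\,m_u,&\text{otherwise}.\end{cases}\tag{7}$$
The first case is the definition of $m_c$. If $u$ is incomparable with $c$, then $u$ is off the route and (5) applies. If $u\succeq c$, split according to whether $u\preceq P$. On that event the conditional mean of $\theta$ is $m_u$. On its complement, (5) again gives $m_u$.

So only the coordinates $u\preceq v$ have conditional means that depend on $c$, and their precisions sum to $\Lambda_v$. Let the superscript $v$ denote conditioning on $v\preceq P$. Lemma 2(c) yields
$$I^v(P_v;Y(k)\mid\mathcal H_k)\le\frac{\Lambda_v}2\,\mathbb E^v(m_{P_v}-m_v)^2+O(B^4).\tag{8}$$

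**Step 3: a potential.** Define
$$U_k=\sum_{v\text{ internal}}\frac{2p(v)}{\Lambda_v}\,\mathrm{Ent}^v(P_v\mid\mathcal H_k).$$
Averaging (4) over $P$ gives $U_0=\Phi_i$. The history $\mathcal H_{k+1}$ adds $Y(k)$ and independent signs to $\mathcal H_k$. Therefore (8) gives
$$U_k-U_{k+1}\le\mathbb E\sum_{v\prec P}(m_{P_v}-m_v)^2+O(B^4).$$

Given $\mathcal H_k$, reveal $P$ one vertex at a time. The successive values $m_v$ form a martingale from $m_o$ to $\theta$. Its increments are orthogonal, so the last expectation equals $\mathbb E(\theta-m_o)^2$. Combining this with (6) and summing over $k<T$, we obtain
$$\sum_{k<T}\mathbb E|x_i(k)-\theta(k)|^2\ge\Phi_i-U_T-O(TB^4).\tag{9}$$

**Step 4: the limit.** Take $T=\lceil B^{-3}\rceil$ and let $B\to0$. Estimate $P$ by the leaf whose stream best fits $y_o(0),\dots,y_o(T-1)$ in least squares. By the Gaussian tail bound, a given leaf $\ell\ne P$ fits at least as well as $P$ with probability at most
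$$\mathbb E\exp\Big(-\frac{\lambda_i}8\sum_{k<T}(z_\ell(k)-z_P(k))^2\Big)=\Big(\frac{1+e^{-\lambda_iB^2/2}}2\Big)^T\to0 .$$
Fano's inequality gives $\mathrm{Ent}(P\mid\mathcal H_T)\to0$. By the chain rule and $\Lambda_v\ge\lambda_i$,
$$U_T\le2\lambda_i^{-1}\mathrm{Ent}(P\mid\mathcal H_T)\to0.$$
Since $TB^4\to0$, the right side of (9) tends to $\Phi_i$, uniformly over protocols. Some fixed value of $P$ causes at least the average error. ∎

### 4.2. Sufficient condition

**Theorem 2.** Under Algorithm 1, for every follower $i$ and every attack admissible for $i$,
$$J[x_i]\le\Phi_i+\frac{2\Delta^2}R\max_\ell\ln\frac1{p(\ell)}.$$
Consequently, on every digraph,
$$\boxed{\,J_i^*=\Phi_i\,}$$
and $x_i(k)-\theta(k)\to0$ almost surely for every $R\ge1$.

The following lemma is a sequential form of the mirror averaging inequality [10].

**Lemma 3.** Consider one attention unit (1), with inputs $x_c(k)\in\Theta$. Let $(\mathfrak F_k)$ be a filtration such that $\theta(k)$ and all $x_c(k)$ are $\mathfrak F_k$-measurable and $w_v(k)$ is $\mathfrak F_{k+1}$-measurable. Suppose that
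$$\mathbb E\big[e^{\langle u,\,w_v(k)-\theta(k)\rangle}\mid\mathfrak F_k\big]\le e^{|u|^2/(2\Lambda)}\quad\text{for all }u\in\mathbb R^m,$$
and that $\sigma_v^{-1}=2(\Lambda^{-1}+\Delta^2)$. Then every nonempty $\mathcal S\subseteq\mathrm{ch}(v)$ satisfies
$$J[x_v]\le\max_{c\in\mathcal S}J[x_c]+\frac1{\sigma_v}\ln\frac1{\sum_{c\in\mathcal S}p_{vc}} .$$

*Proof of Theorem 2.* By (3), the sequence of sub-periods satisfies Assumptions 1 and 2 with precisions $\lambda_j/R$. Let $J'$ denote energy summed over sub-periods. Let $\mathfrak F_k$ contain the measurements and messages of earlier sub-periods, together with the current reference and the current first-stage messages. It is independent of the current noises, because no current measurement has yet been used.

Call a vertex *clean* if all its agents are normal. Some route $\ell$ is clean, and it delivers $x_\ell=\theta$. For each $v\prec\ell$, the reports entering $w_v$ are true measurements of distinct agents. Hence $w_v-\theta$ is conditionally Gaussian with precision $\Lambda_v/R$. All inputs of the unit, including the corrupted ones, lie in $\Theta$ and are $\mathfrak F_k$-measurable. Lemma 3 with $\mathcal S=\{\ell_v\}$ gives
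$$J'[x_v]\le J'[x_{\ell_v}]+2\Big(\frac R{\Lambda_v}+\Delta^2\Big)\ln\frac1{p_{v\ell_v}} .$$
Summing along $\ell$ and using (4), we get
$$J'[x_o]\le R\,\Phi_i+2\Delta^2\ln(1/p(\ell)).$$
Convexity gives $J[x_i]\le J'[x_o]/R$. Letting $R\to\infty$ and applying Theorem 1 proves $J_i^*=\Phi_i$. ∎

**Corollary 1.** If there are $N$ followers, all with precision $\lambda$ and in-degree at most $d$, then $J_i^*\le2\lambda^{-1}H_N\ln d$.

*Proof.* At level $s\le N$, (2) gives $\Phi(v)\le\max_c\Phi(c)+2\ln d/(s\lambda)$. ∎

**Remark 1.** The value $\Phi_i$ does not depend on the dimension or the diameter of $\Theta$. It is positive as soon as $i$ has two routes. In that case it tends to infinity when all precisions are scaled to zero, so a protocol that ignores the measurements has infinite worst-case energy. The lower bound uses rapidly varying references and is not claimed for constant ones.

### 4.3. The cost of depth

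In the rest of Section 4, all precisions equal $\lambda$.

**Proposition 1.** On a layered network under an $f$-local attack, the protocol with window $b$ gives each normal follower $j$ of layer $n$
$$J[x_j]\le2\ln\Big(1+\frac fg\Big)\sum_{s=1}^n\Big(\frac1{\lambda\min\{s,b\}}+\frac{\Delta^2}R\Big).$$

*Proof.* Work in sub-periods as above, and put $\delta_s=2(R/(s\lambda)+\Delta^2)\ln(D/g)$. A clean internal vertex has at least $g$ clean children. By Lemma 3, a clean unit at level $s$ adds at most $\delta_s$ to the largest energy of its clean children.

Let $E_n$ be the largest energy of a clean leaf forwarded by a normal agent of layer $n$. Then $E_n=0$ for $n<b$, and
$$E_n\le E_{n-1}+\delta_b\qquad(n\ge b).\tag{10}$$
The root of $j$ therefore has energy at most
$$E_{n-1}+\sum_{s\le\min\{n,b\}}\delta_s\le\sum_{s=1}^n\delta_{\min\{s,b\}}.$$
Dividing by $R$ finishes the proof. ∎

**Corollary 2.** Let $J^{\rm loc}$ be the minimax energy of the last follower of $\mathcal K_{g+f,h}$ over $f$-local attacks. If $f<g$, then $J^{\rm loc}=0$. If $f\ge g$, then
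$$\frac2\lambda\ln\Big\lfloor1+\frac fg\Big\rfloor\sum_{s=1}^h\frac1{1+g(s-1)}\ \le\ J^{\rm loc}\ \le\ \frac2\lambda\ln\Big(1+\frac fg\Big)H_h .$$
In particular, $J^{\rm loc}=2\lambda^{-1}H_h\ln(f+1)$ for $g=1$.

*Proof.* For $f<g$, a majority vote among the parents returns $\theta(k)$ in every layer. The upper bound is Proposition 1 with $b=h$ and $R\to\infty$.

For the lower bound, form $q=\lfloor D/g\rfloor$ disjoint groups of $g$ agents in each layer below $h$. Let the remaining agents of these layers misbehave by sending default messages. Regard each group as one agent, of precision $g\lambda$ if it consists of followers. By (3), it can simulate the measurements of its members. Any protocol thus induces a protocol on $\mathcal K_{q,h}$, where $\Lambda_v=\lambda(1+g(s-1))$ at level $s$.

The attack in Theorem 1 leaves exactly one group normal in each of these layers, so it is $f$-local in the original network. Evaluating (2) on the symmetric tree gives the bound. ∎

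### 4.4. The cost of limited bandwidth

Consider $\mathcal K_{D,h}$ with $g=1$ and $f=D-1$. Let $\Theta=[-B,B]$, and restrict the reference to $\{-B,B\}$. In a *$K$-bit protocol*, the total content that a normal agent sends on a link in one period belongs to a fixed set of size at most $2^K$. Let $J^K$ be the minimax energy of the last follower $i$ over $K$-bit protocols and $f$-local attacks.

**Theorem 3.** There are absolute constants $c_1,c_2>0$ with the following property. Let $D,h\ge2$ and $K\ge36\log_2^2h$, and let $B$ be sufficiently small in terms of $D,h,\lambda$. Then
$$c_1\le\frac{J^K}{\dfrac{\ln D}\lambda\Big(\ln h+\dfrac h{1+\log_DK}\Big)}\le c_2 .$$
The lower bound holds for every $K\ge1$.

*Proof.* Assume throughout that $h\lambda B^2\le1/100$.

**Step 1: a quantized protocol.** Use the windowed protocol with $R=1$ and two changes.

First, replace each measurement $y$ by $\kappa\,\mathrm{sign}(y)$, where $\kappa=B/(2F(B\sqrt\lambda)-1)$ and $F$ is the standard normal distribution function. This variable has mean $\theta$. As $B\to0$ we have $\kappa^2\to\pi/(2\lambda)$, so $\kappa^2\le2/\lambda$ for small $B$. By Hoeffding's lemma, Lemma 3 applies at a clean vertex of level $s$ with $\Lambda=s\lambda/2$. Choose the gains accordingly. Since $\Delta^2\le1/(h\lambda)$, such a unit adds at most $6\ln D/(s\lambda)$ to the energy.

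Second, round each newly created leaf value $x$. Let $Q(x)=B\,\mathrm{sign}(x)$ if $|x|\ge(1-1/h)B$, and otherwise let $Q(x)$ be a nearest multiple of $B/h^2$. For both $\theta=\pm B$,
$$|Q(x)-\theta|\le(1+1/h)\,|x-\theta| .$$
Indeed, in the first case the error either vanishes or grows by a factor at most $2/(2-1/h)$. In the second case $|x-\theta|>B/h$, and rounding moves $x$ by at most $B/h^2$.

The right side of (10) thus acquires a factor $(1+1/h)^2$. Over $h$ layers these factors multiply to at most $e^2$, so
$$J[x_i]\le6e^2\lambda^{-1}(\ln D)(H_h+h/b).$$
A message needs at most $D^{b-1}L$ bits, where
$$L=1+\lceil\log_2(2h^2+1)\rceil\le6\log_2h\le\sqrt K.$$
We may therefore take $b=1+\lfloor\frac12\log_DK\rfloor$, which is at least $(1+\log_DK)/3$. This proves the upper bound.

**Step 2: an attack on blocks of layers.** Fix any $K$-bit protocol. From now on let
$$b=\lceil2\log_D(16K)\rceil,\qquad T=\Big\lceil\frac{\ln D}{2\lambda B^2}\Big\rceil .$$
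The route tree is complete and $D$-ary. The *layer* of a vertex is that of its last agent. Draw $P$ uniformly.

For $t=\lfloor(h-1)/b\rfloor,\dots,1$, in this decreasing order, run a phase of $T$ periods. In phase $t$ put $n=tb$, and let $v^*$ be the vertex of $P$ in layer $n$. A descendant of $v^*$ in a layer at most $n-b$ has an *address* $a\in[D]^b$, which lists its agents in layers $n-1,\dots,n-b$. Let $A$ be the address of $P$.

In each period, draw independent uniform $Z_a\in\{-B,B\}$ for all addresses, and put $\theta=Z_A$. Assign signals as follows:

- a descendant of $v^*$ with address $a$ has signal $Z_a$;
- a vertex of $P$ in a layer greater than $n-b$ has signal $\theta$;
- every other internal vertex has signal $0$, and every other leaf has signal $B$.

The stream of a leaf is its signal. The stream of an internal vertex is its signal plus fresh noise of precision $\lambda$. All vertices of $P$ have signal $\theta$, so Lemma 1 turns these streams into an $f$-local attack.

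**Step 3: the relay knows little about the address.** Fix a period $k$ of phase $t$. Let $\mathcal D$ consist of $v^*$, the seeds, and the streams before period $k$ in the subtree rooted at $v^*$. In earlier phases this whole subtree had the signal $\theta$, a fair sign independent of $P$. Those phases reveal nothing about $A$.

Each earlier period of the present phase adds the vector $Z$ and the streams in layers at most $n-b$. These are independent of $A$ and of the past. It also adds the remaining measurements of the subtree, of which exactly $b$ have a nonzero signal. By the chain rule and Lemma 2(a), with $\eta=\frac b2\ln D$,
$$I(A;\mathcal D)\le(T-1)\,b\lambda B^2/2\le\eta/2.\tag{11}$$

**Step 4: the relay cannot forward every candidate.** In period $k$ only, change the signals of the vertices of $P$ in layers greater than $n-b$ to zero. There are at most $h$ such vertices. By Pinsker's inequality, the law changes by at most $B\sqrt{h\lambda}/2$ in total variation. The squared error is at most $4B^2$, so its expectation changes by at most $2B^3\sqrt{h\lambda}\le B^2/5$. The law of $(A,\mathcal D)$ is unchanged. We now work under the modified law.

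Let $M$ be the content sent in period $k$ by the copy $v^*$ to the next copy on $P$ toward the root. All edges go from a layer to the next, so $M$ is a function of $\mathcal D$, $Z$ and fresh noise.

Let $\mathcal W$ consist of $P$, the seeds, all earlier streams, and the current streams outside the subtree. Then $x_i(k)$ is a function of $(M,\mathcal W)$, and the conditional law of $(Z,M)$ given $\mathcal W$ depends only on $\mathcal D$. Put
$$\gamma_a=B^{-2}\,\mathbb E\big[\,\mathbb E[Z_a\mid M,\mathcal D]^2\ \big|\ \mathcal D\big]\in[0,1].$$
The conditional mean is the best estimator, so
$$\mathbb E(x_i(k)-Z_A)^2\ge B^2(1-\mathbb E\gamma_A).\tag{12}$$

For each value of $\mathcal D$, Pinsker's inequality gives $\gamma_a\le2I(Z_a;M)$. The $Z_a$ are independent, and hence
$$\sum_a\gamma_a\le2I(Z;M)\le2K.$$
Apply the Donsker–Varadhan inequality to the law of $(A,\mathcal D)$ and the product of its marginals. Using $e^{\eta\gamma}\le1+e^\eta\gamma$ on $[0,1]$, together with (11) and $e^\eta=D^{b/2}\ge16K$, we obtain
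$$\eta\,\mathbb E\gamma_A\le I(A;\mathcal D)+\ln\Big(1+\frac{2Ke^\eta}{D^b}\Big)\le\frac\eta2+\frac18 .$$
Since $\eta\ge\ln16$, it follows that $\mathbb E\gamma_A\le0.55$. By (12), the expected squared error in period $k$ under the original law is at least $0.45B^2-0.2B^2=B^2/4$.

**Step 5: summation.** Each phase contributes at least $TB^2/4$. Fixing a route that causes at least the average error gives
$$J^K\ge\frac{\ln D}{8\lambda}\Big\lfloor\frac{h-1}b\Big\rfloor .$$
The attack in Theorem 1 also uses only references $\pm B$ and is $f$-local here. It gives $J^K\ge\lambda^{-1}H_h\ln D$ for small $B$. Finally,
$$H_h\ge\max\{1,\ln h\},\qquad \Big\lfloor\frac{h-1}b\Big\rfloor+1\ge\frac hb,\qquad b\le9(1+\log_DK).$$
Combining the two lower bounds proves the theorem. ∎

**Remark 2.** For small $B$, the state-only rule $b=R=1$ has energy $O(\lambda^{-1}h\ln D)$. By Theorem 3, no $K$-bit protocol improves on it by more than a factor $O(1+\log_DK)$ in this setting. For fixed $D$, energy $O(\lambda^{-1}\ln h)$ requires $K=\exp(\Omega(h/\ln h))$, and a window of order $h/\ln h$ achieves it.

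## 5. Examples

The following numbers are evaluations of the formulas above. No simulations were run.

1) The test system of [1] has $h=4$, $g=2$ and $f=3$. Under Assumption 1 with common precision $\lambda$, Proposition 1 bounds the energy of every normal DES as $R\to\infty$. The bound is $7.34/\lambda$ for $b=1$ and $3.82/\lambda$ for $b=4$. On $\mathcal K_{5,4}$ with the same $g$ and $f$, no protocol guarantees less than $2.32/\lambda$.

2) If four of the five agents in each layer of $\mathcal K_{5,4}$ may misbehave, the exact value is $\frac{25}{6}\ln5/\lambda\approx6.71/\lambda$.

3) Let a follower hear one leader and one relay, and let the relay hear two other leaders. Then (2) gives
$$J_i^*=2\lambda^{-1}\ln(1+\sqrt2)\approx1.76/\lambda.$$
A single softmax over the three routes, using only the follower's own measurement, has the limiting guarantee $2\lambda^{-1}\ln3\approx2.20/\lambda$. The relay's measurement is useful even though the relay is not trusted.

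## 6. Conclusion

With private Gaussian measurements of a bounded reference, one normal path suffices for asymptotically exact tracking against arbitrary misbehaving messages. On every known synchronous digraph, the minimax error energy is the value of recursion (2), and nested attention weights approach it. On complete layered networks with one normal agent per layer, the cost of depth is harmonic under unrestricted communication. For weak binary references, it is nearly linear under polynomial bandwidth.

The exact $f$-local value for $1<g\le f$ remains open. The measurement model is an assumption on the cyber layer, and deriving it from the electrical dynamics of an MG is a separate problem.

## Appendix

### Proof of Lemma 1

The attacker simulates every copy off $P$, while the real agents on $P$ play the remaining copies. We check, by induction over the rounds, that each copy receives its prescribed messages.

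Let $v=(i_1,\dots,i_t)\prec P$, and let $j$ be an in-neighbor of $i_t$. If $j=i_u$ lies on $P$, Definition 1 forces $u=t+1$ or $u<t$. The real message then comes from the prescribed child or ancestor. If $j$ is not on $P$, it misbehaves. The attacker makes it send the message of the simulated copy $(v,j)$, or the default if there is no such copy.

A copy off $P$ needs messages only from its children and ancestors. Its children are simulated. Each ancestor is either simulated or real, and the attacker reads a real ancestor's message on the corresponding link. ∎

### Proof of Lemma 2

(a) Mutual information is at most the mean divergence of the conditional law of $Y$ from any fixed law. Take that law to be $\mathcal N(\mathbb ES,I)$.

(b) The distance $|\mathbb E[X|Y]-\mathbb EX|$ is at most $2\alpha$ times the total variation distance between the posterior and prior laws of $X$. Pinsker's inequality, data processing and (a) give
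$$\mathbb E|\mathbb E[X|Y]-\mathbb EX|^2\le2\alpha^2I(X;Y)\le\alpha^2\beta^2.$$
Now apply the law of total variance.

(c) For a square-integrable vector $S$, the identity of [12] states that
$$I(S;S+N)=\frac12\int_0^1\mathbb E\big|S-\mathbb E[S\mid\sqrt\tau S+N]\big|^2\,d\tau.$$
Apply it conditionally on $C$, and bound the integrand by (b) with $X=S$. This gives
$$I(S;Y\mid C)\ge\tfrac12\mathbb E|S-\mathbb E[S|C]|^2-\beta^4/2.$$
Since $C\to S\to Y$ is a Markov chain, $I(C;Y)=I(S;Y)-I(S;Y\mid C)$. Part (a) and the law of total variance finish the proof. ∎

### Proof of Lemma 3

Drop the index $v$. Put $\zeta=w-\theta$ and
$$d_c=|x_c-w|^2-|x-w|^2=|x_c-\theta|^2-|x-\theta|^2-2\langle x_c-x,\zeta\rangle .$$
Let $W_k=\sum_cp_c\exp(-\sigma\sum_{t<k}d_c(t))$. Then $W_0=1$ and
$$W_{k+1}/W_k=\sum_ca_c(k)\,e^{-\sigma d_c(k)}.$$

Put $\rho=2\sigma/\Lambda\in(0,1)$, so that $1-\rho=2\sigma\Delta^2$. The hypothesis on $\zeta$ gives $\mathbb E[e^{-\sigma d_c}\mid\mathfrak F_k]\le e^{G(x_c)}$, where
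$$G(z)=-\sigma\big(|z-\theta|^2-|x-\theta|^2\big)+\sigma\rho\,|z-x|^2 .$$
We have
$$\nabla G(z)=-2\sigma\big((1-\rho)z+\rho x-\theta\big),\qquad\nabla^2G=-4\sigma^2\Delta^2I_m.$$
For $z\in\Theta$, convexity of $\Theta$ gives $|\nabla G(z)|\le2\sigma\Delta$. Thus $\nabla^2G+\nabla G\,\nabla G^{\top}$ is negative semidefinite, and $e^G$ is concave on $\Theta$. By Jensen's inequality,
$$\sum_ca_ce^{G(x_c)}\le e^{G(x)}=1.$$
Hence $\mathbb EW_T\le1$ and $\mathbb E\ln W_T\le0$ for every $T$.

Let $\pi=\sum_{c\in\mathcal S}p_c$. Keeping only the terms in $\mathcal S$ and using Jensen's inequality again,
$$\ln W_T\ge\ln\pi-\sigma\sum_{c\in\mathcal S}\frac{p_c}\pi\sum_{t<T}d_c(t).$$
The hypothesis also implies $\mathbb E[\zeta(k)\mid\mathfrak F_k]=0$, so
$$\mathbb Ed_c=\mathbb E|x_c-\theta|^2-\mathbb E|x-\theta|^2.$$
Take expectations in the preceding inequality, rearrange, and let $T\to\infty$. ∎
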